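# Factor Models with Local Factors in Short Panels – Counting More Relevant Factors than Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local factor affects an unknown group of about $n^\alpha$ out of $n$ units. Freyaldenhoven (2021) argues that it is economically relevant when $\alpha>1/2$. We show that in short panels this is also the statistical boundary, and that the factors above it can be counted even when they far outnumber the periods. Groups may overlap. We require bounded, non-degenerate loadings, factors in general position, and exposure of almost every unit to at most $s$ factors.

With Gaussian errors of separable covariance and unrestricted serial correlation, $4s$ periods suffice for any fixed number of factors, where $s$ includes all strong factors. With martingale difference errors of unknown distribution and fixed $s$, $O(\log r)$ periods suffice for $r=n^{o(1)}$ factors, and $\log_2r$ periods are necessary. Conversely, no method detects a factor with $\alpha<1/2$ from $o(\log n)$ periods, even under independent Gaussian errors. Under stronger cross-sectional dependence, the worst-case boundary is set by the largest variance that the errors can produce in a diversified aggregate.

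JEL-Classification: C23, C38, C55

KEYWORDS: factor models, local factors, weak factors, short panels, number of factors

## 1 Introduction

A panel with $T$ periods has at most $T$ nonzero eigenvalues, so a rule that counts large eigenvalues never finds more than $T$ factors. Yet panels of firms or stocks are often short. The number of industries, regions and other groups hit by their own shocks can easily exceed the number of periods.

Freyaldenhoven (2021) models such shocks as local factors, the $k$th of which affects about $n^{\alpha_k}$ units. He argues that those with $\alpha_k>1/2$ matter for asset prices and aggregate fluctuations. He also proves that principal components estimate these same factors when $T$ is comparable to $n$. Later work showed that in such long panels principal components remain consistent for every $\alpha_k>0$ (Bai and Ng 2023, Choi and Yuan 2024, Fan et al. 2024). The agreement between the economic and the statistical threshold could therefore be taken for an artifact.

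This paper shows that the agreement is real in short panels, and that the rank of the data does not limit the number of factors that can be counted. Suppose that the loadings are bounded and non-degenerate, the factors are in general position, and almost every unit is exposed to at most $s$ factors. Under weak cross-sectional dependence we obtain three results.

1. No test detects a factor with $\alpha_k<1/2$ when $T=o(\log n)$, even if the errors are Gaussian with known covariance. For fixed $T$, no test is consistent at $\alpha_k=1/2$ either (Theorem 1).
2. For Gaussian errors with separable covariance, the number of factors with $\alpha_k>1/2$ can be estimated consistently from $4s$ periods. Here $s$ includes all strong factors. The number of factors is fixed but arbitrary, and the serial correlation is unknown and unrestricted (Theorem 2).
3. For martingale difference errors with only two moments and fixed $s$, $O(\log r)$ periods suffice for $r=n^{o(1)}$ factors. No method works in general with fewer than $\log_2r$ periods (Theorems 3 and 4).

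To see where the information comes from, view each unit as a point in $\mathbb R^T$. Without noise, the points lie on a union of subspaces, one for each combination of factors that occurs. The way these subspaces intersect reveals the number of factors.

With noise and few periods, no unit can be reliably assigned to its subspace. However, certain polynomials have the same mean with and without noise. A polynomial that vanishes on all subspaces but one isolates a single group, even if that group is a vanishing fraction of the sample. The sampling error of its average is bounded by the same quantity that defines economic relevance.

The closest econometric work is Fortin et al. (2022, 2024), who test for the number of factors with fixed $T$. They allow for weak factors, and the $\sqrt n$ boundary appears in the local power of their tests. They require fewer factors than periods, together with serially uncorrelated errors or external instruments. Bing et al. (2020) allow more factors than periods, but need $T$ large relative to $\log n$ and units exposed to one factor only. Bonhomme and Robin (2009) identify more components than measurements under independence, which here would mean independent loadings across factors. We use neither pure units nor independent loadings. Sparse loadings in long panels are studied by Freyaldenhoven (2020), Uematsu and Yamagata (2023) and Wei and Zhang (2024).

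Several of our tools have precedents. Vanishing polynomials are used to learn unions of subspaces by Vidal et al. (2005) and latent variable models by Diakonikolas and Kane (2020). Novikov and White (2022) recover a dictionary by intersecting subspaces. Products across independent coordinates, and the logarithmic bounds they give, are familiar from finite mixtures (Allman et al. 2009, Chen and Moitra 2018). Our treatment of serial correlation combines identification through non-normality (Reiersøl 1950) with a form of higher-order orthogonality (Mackey et al. 2018).

Two examples illustrate the scope of the results.

**Example 1. A market factor and many industries.** There is one strong factor and any fixed number of local factors with $\alpha_k\le3/4$, whose groups are drawn independently. Two groups then share $O_p(\sqrt n)$ units, which is few enough to ignore. Theorem 2 applies with $s=2$, so eight periods suffice.

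**Example 2. Aggregate fluctuations with many small sectors.** The errors contain $n^{1-\gamma}$ independent sectoral shocks, each hitting $n^\gamma$ firms. Together they generate aggregate volatility of order $n^{(\gamma-1)/2}$. A factor stands out from this background when $\alpha_k>(1+\gamma)/2$. Our theorems hold with this threshold in place of $1/2$.

## 2 A Short Panel with Local Factors

We write $\psi_j(A)$ for the $j$th largest eigenvalue, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A prime denotes the transpose, without conjugation. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and
$$d(W,V)=\|(I-\Pi_V)\Pi_W\|.$$
If $W$ and $V$ have equal dimension, $d(W,V)=\|\Pi_W-\Pi_V\|$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

We observe
$$X_i=\chi_i+e_i\in\mathbb R^T,\qquad \chi_i=\sum_{k=1}^r\lambda_{ik}F_k,\qquad i=1,\dots,n, \tag{1}$$
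where $F_k$ is the $k$th column of the $T\times r$ matrix $F$. The loadings are nonrandom unless stated otherwise. Fix $\tau\in[1/2,1)$ and put $\nu=n^{\tau-1}$.

**Assumption 1.** *$|F_{tk}|\le C$ and $\sum_k|\lambda_{ik}|\le C$. Each factor has a group $\mathcal A_k\subset\{1,\dots,n\}$, and $\sum_k\sum_{i\notin\mathcal A_k}|\lambda_{ik}|=O(n^\tau)$.*

The groups are unknown. For fixed $r$, the last condition holds if the squared loadings outside $\mathcal A_k$ are summable, as in Freyaldenhoven (2021). We impose no orthogonality on factors or loadings.

Cross-sectional dependence of the errors is governed by an unknown, nonrandom, positive semidefinite $n\times n$ matrix $\Gamma$. Assumptions 3 and 4 below specify its role.

**Assumption 2.** *$\Gamma_{ii}\le C$, and $w'\Gamma w\le C\nu^2$ whenever $\max_i|w_i|\le1/n$.*

If the eigenvalues of $\Gamma$ are bounded, Assumption 2 holds with $\tau=1/2$. In Example 2 it holds with $\tau=(1+\gamma)/2$.

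### 2.1 Defining the number of relevant factors

Call $\sum_iw_iX_{it}$ a diversified aggregate if $|w_i|\le1/n$. The errors contribute a standard deviation of at most $C\nu$ to any such aggregate. If $|\mathcal A_k|\asymp n^{\alpha_k}$ and the loadings on $\mathcal A_k$ are of order one, the largest exposure to factor $k$ through its group is of order $n^{\alpha_k-1}$.

A factor can therefore dominate the level $\nu$ exactly when $\alpha_k>\tau$. Our target is
$$r_1=\#\{k:\alpha_k>\tau\}.$$
For $\tau=1/2$ this is Freyaldenhoven's number of relevant factors. As in his paper, the researcher chooses $\tau$.

## 3 Which Factors Can Be Detected?

We first show that the threshold $\tau$ cannot be lowered. The argument is the second-moment method used for sparse mixtures (see, e.g., Donoho and Jin 2004).

Divide the units into $\lfloor\nu^{-2}\rfloor$ clusters whose sizes differ by at most one. Units in a cluster share one common component $\chi$ and one error, drawn independently across clusters. The entries of $\chi$ are bounded by $C$. The error is $N(0,\Omega)$, independent of $\chi$, with $\psi_T(\Omega)\ge c$. The cross-sectional correlation matrix of these errors satisfies Assumption 2.

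For $\tau=1/2$ the clusters are single units, so the result applies to every bounded population of loadings. For $\tau>1/2$ it is a worst-case statement.

**Theorem 1.** *Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of the data for two common components $\chi,\tilde\chi$ defined on one probability space. Then*
$$\mathbb E_{\mathbb P}\Big(\frac{d\tilde{\mathbb P}}{d\mathbb P}-1\Big)^2\le\exp\Big\{e^{CT}\nu^{-2}\big(\mathbb E\|\chi-\tilde\chi\|\big)^2\Big\}-1. \tag{2}$$
*In particular, consider a factor with bounded values and loadings that affects each cluster with probability $n^{\alpha-1}$.*

*(a) If $\alpha<\tau$ and $T=o(\log n)$, the total variation distance between the models with and without this factor tends to zero. If $\alpha=\tau$ and $T$ is fixed, no test between them is consistent.*

*(b) If $\alpha>\tau$ and $T$ is fixed, no test consistently detects a change of order $n^{\tau-\alpha}$ in the values of this factor.*

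*Proof.* Multiplying by $\Omega^{-1/2}$, we may take $\Omega=I$ and $\|\chi\|,\|\tilde\chi\|\le R=C\sqrt T$. Let $\phi$ be the standard normal density, let $f,\tilde f$ be the two densities for one cluster, and put $\delta=\mathbb E\|\chi-\tilde\chi\|$. Then
$$f(x)\ge\phi(x)e^{-R\|x\|-R^2/2},\qquad|\tilde f(x)-f(x)|\le\delta(\|x\|+R)\phi(x)e^{R\|x\|},$$
the second by the mean value theorem. Since $3R\|x\|\le\|x\|^2/4+9R^2$, we get $\int(\tilde f-f)^2/f\le\delta^2e^{CT}$. Independence across clusters gives (2).

In (a), $\delta\le C\sqrt T\,n^{\alpha-1}$. In (b), $\delta=O(\nu)$. If the left side of (2) tends to zero, so does the total variation distance. If it is bounded, Cauchy–Schwarz shows that $\mathbb P(E_n)\to0$ implies $\tilde{\mathbb P}(E_n)\to0$, which rules out a consistent test. □

## 4 Determining the Number of Relevant Factors

Both of our estimators rest on two lemmas. The first converts the diversification bound into a bound on sampling error.

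**Lemma 1.** *Under Assumption 2, every positive semidefinite $\Xi$ satisfies $n^{-2}\sum_{i,j}\Gamma_{ij}\Xi_{ij}\le C\nu^2\max_i\Xi_{ii}$.*

*Proof.* Grothendieck's inequality for positive semidefinite matrices (Rietz 1974) states that $\sum_{i,j}\Gamma_{ij}\Xi_{ij}\le\frac\pi2\max_i\Xi_{ii}\max_{w\in\{\pm1\}^n}w'\Gamma w$. □

The second converts estimated subspaces into a number of factors. For a finite collection $\mathcal V$ of subspaces and $\theta>0$, define
$$R_\theta(\mathcal V)=\sum_{\emptyset\ne\mathcal J\subset\mathcal V}(-1)^{|\mathcal J|+1}\,\#\Big\{\text{eigenvalues of }\sum_{V\in\mathcal J}(I-\Pi_V)\text{ below }\theta\Big\}.$$

**Lemma 2.** *Let $G_k$ be real or complex vectors of norm at most $\kappa$, where $\kappa\ge1$. Suppose that any $2s$ or fewer of them form a matrix with smallest singular value at least $1/\kappa$. Let $U_1,\dots,U_J$ be index sets of size at most $s$, with spans $W_1,\dots,W_J$. If $\|\Pi_{V_j}-\Pi_{W_j}\|\le\eta$ for all $j$ and $J\eta<\theta<1/(18s^2\kappa^4)$, then $R_\theta(\{V_1,\dots,V_J\})=|\bigcup_jU_j|$.*

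*Proof.* Fix a nonempty subfamily of the $U_j$. Let $U$ be its intersection and $W$ the span of the $G_k$ with $k\in U$. Let $v\perp W$ be a unit vector within distance $\rho$ of each $W_j$ in the subfamily.

Write the projection of $v$ onto one of these spaces as $\sum_ka_kG_k$. Each $k\notin U$ is omitted by some member of the subfamily. Comparing the two projections of $v$ gives $|a_k|\le2\kappa\rho$. Hence
$$1=\operatorname{dist}(v,W)\le\rho+2s\kappa^2\rho\le3s\kappa^2\rho.$$
It follows that $\sum_j(I-\Pi_{W_j})$, summed over the subfamily, has $|U|$ zero eigenvalues, and that its other eigenvalues are at least $1/(9s^2\kappa^4)$. By Weyl's inequality, the corresponding count in $R_\theta$ equals $|U|$. Inclusion–exclusion completes the proof. □

### 4.1 Gaussian Errors with Unrestricted Serial Correlation

**Assumption 3.** *$r$, $T$ and $F$ are fixed, and $|\mathcal A_k|\asymp n^{\alpha_k}$. For known $s\ge1$ and $\varepsilon\in(0,1-\tau]$:*

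*(a) Each factor is strong ($\alpha_k=1$) or local ($\alpha_k\le1-\varepsilon$). The loading matrix $\Lambda^0$ of the $r_0\ge0$ strong factors satisfies $\Lambda^{0\prime}\Lambda^0/n\succeq cI$.*

*(b) The local pattern of unit $i$ is the set of local factors $k$ with $i\in\mathcal A_k$. Each set $S$ is the local pattern either of $O(n^\tau)$ units or of at least $cn^{\tau+\varepsilon}$ units. In the second case $S$ is called frequent, and $r_0+|S|\le s$.*

*(c) For each frequent $S\ne\emptyset$, consider the empirical distribution of $(\lambda_{ik})_{k\in S}$ over the units with local pattern $S$. None of its weak limit points is carried by the zero set of a nonzero polynomial.*

*(d) Any $2s$ or fewer columns of $F$ are linearly independent.*

*(e) The errors are jointly Gaussian with mean zero and $\operatorname{Cov}(e_i,e_j)=\Gamma_{ij}\Omega$. Here $\Gamma_{ii}\ge c$, and $\Omega$ is a fixed, unknown, positive definite matrix.*

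Part (b) extends the power-law convention for group sizes to their overlaps. Part (c) holds, for instance, if the limit has a density. Part (e) allows for heteroskedasticity and for dependence in both dimensions, and it covers the errors in Freyaldenhoven's simulations. Boundedness of the loadings matters here, because a strong factor with Gaussian loadings can be indistinguishable from serial correlation.

Let $T\ge4s$, $m=\lceil1/\varepsilon\rceil$ and $D=2m+\lceil\log\log n\rceil$. Write $\mathrm i=\sqrt{-1}$. Let $Z$ be the $2s\times T$ matrix with $(Zx)_j=x_{2j-1}+\mathrm ix_{2j}$, so that $ZZ'=0$. The estimator is defined as follows.

1. Draw a uniformly distributed rotation $O\in SO(T)$, independently of the data. Set
$$\tilde\Omega=\frac1n\sum_iX_iX_i',\qquad B=ZO\tilde\Omega^{-1/2},\qquad z_i=BX_i\in\mathbb C^{2s}.$$
2. Consider finite, possibly empty, collections $\mathcal V$ of complex subspaces of $\mathbb C^{2s}$ with dimensions between 1 and $s$. A *test polynomial* for $\mathcal V$ is a product of between $2m$ and $D$ complex linear forms of norm at most one, such that for each $V\in\mathcal V$ at least $2m$ of the forms vanish on $V$. *Accept* $\mathcal V$ if every test polynomial $P$ satisfies
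$$\Big|\frac1n\sum_iP(z_i)\Big|\le\nu n^{\varepsilon/2}.$$
3. Choose an accepted collection $\hat{\mathcal V}$ of smallest cost $\sum_{V\in\mathcal V}2^{(\dim V)^2}$, and set $\hat r_G=R_{1/\log n}(\hat{\mathcal V})$.

No upper bound on the number of factors is needed.

**Theorem 2.** *Under Assumptions 1–3, if $T\ge4s$, then $\mathbb P(\hat r_G=r_1)\to1$.*

If $\tilde\Omega$ were proportional to $\Omega$, polynomials in $z_i$ would be free of noise bias. In fact $\tilde\Omega$ is distorted in two ways. The local factors distort it by a small amount that may still be far larger than $\nu$. Vanishing to order $2m$ removes this effect. The strong factors distort it by an amount that does not vanish at all. This acts like adding imaginary Gaussian noise to their loadings, and the next lemma shows that such noise hides nothing.

**Lemma 3.** *Let $(a,\beta,\sigma)$ be a bounded random vector with scalar $\sigma\ge c$. Suppose that the law of $\beta$ is not carried by the zero set of a nonzero polynomial. Let $\Sigma$ be positive definite and $\zeta$ an independent standard normal vector. For complex polynomials $P$ put*
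$$L(P)=\mathbb E\,P(a+\mathrm i\sigma\Sigma^{1/2}\zeta,\beta).$$
*If $u$ is a polynomial with $L(uq)=0$ for every monomial $q$, then $u=0$. Either $a$ or $\beta$ may be absent.*

*Proof.* By power series expansion and dominated convergence, $L(uq)=0$ also holds for $q(a,\beta)=\exp(\xi'a+\mathrm i\omega'\beta)$ with real $\xi,\omega$. Integrating out $\zeta$ gives
$$\mathbb E\big[e^{\mathrm i\omega'\beta}\,u(\partial_\xi,\beta)\varphi_\beta(\xi)\big]=0,\qquad\varphi_\beta(\xi)=\mathbb E\big[e^{\xi'a-\sigma^2\xi'\Sigma\xi/2}\mid\beta\big].$$
By uniqueness of Fourier transforms and continuity in $\xi$, we have $u(\partial_\xi,\beta)\varphi_\beta\equiv0$ for almost every $\beta$.

Because $a$ is bounded and $\sigma\ge c$, the function $\varphi_\beta$ is a positive Schwartz function. Its Fourier transform is therefore nonzero near the origin. Transforming the differential equation shows that $u(\mathrm iy,\beta)=0$ for all small real $y$, so $u(\cdot,\beta)=0$ for almost every $\beta$. The coefficients of $u(\cdot,\beta)$ are polynomials in $\beta$ that vanish almost surely. Hence they vanish identically. □

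*Proof of Theorem 2.*

*Step 1: sample moments.* For a monomial $P$ of degree at most $D$ on $\mathbb R^T$, the Gaussian Poincaré inequality and Lemma 1 give
$$\operatorname{Var}\Big(\frac1n\sum_iP(X_i)\Big)\le\frac1{n^2}\sum_{i,j}\Gamma_{ij}\,\mathbb E\big[\nabla P(X_i)'\Omega\nabla P(X_j)\big]\le\nu^2D^{CD}.$$
There are at most $(D+1)^T$ such monomials, and $D^{CD}=n^{o(1)}$.

Put $\sigma_i^2=\Gamma_{ii}$, $\bar\sigma^2=n^{-1}\sum_i\sigma_i^2$ and $\Sigma_n=\Lambda^{0\prime}\Lambda^0/(n\bar\sigma^2)$. For a unit with local pattern $S$, let $a_i$ be its strong loadings and $\beta_i=(\lambda_{ik})_{k\in S}$. Let $\pi_S$ be the share of units with this local pattern.

It suffices to show that every subsequence has a further subsequence along which, almost surely, $\hat r_G=r_1$ eventually. We may therefore assume the following and argue pathwise:

- All sample moments of degree at most $D$ are within $\nu n^{o(1)}$ of their means.
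- $\bar\sigma^2$ converges, and $\Sigma_n$ converges to a positive definite $\Sigma$.
- The empirical distribution of $(a_i,\beta_i,\sigma_i)$ within each frequent pattern converges.

*Step 2: the transformation.* Let $F^0$ contain the strong factors. Each local factor has $n^{-1}\sum_i|\lambda_{ik}|=O(n^{-\varepsilon})$, so
$$\tilde\Omega=\bar\sigma^2(\Omega+F^0\Sigma_nF^{0\prime})+O(n^{-\varepsilon+o(1)}).$$
In particular, $\tilde\Omega$ has a nonrandom positive definite limit. Put $G=BF$ and $G^0=BF^0$. Since $B\tilde\Omega B'=ZZ'=0$,
$$B\Omega B'=\Delta_0+\Delta_1,\qquad\Delta_0=-G^0\Sigma_nG^{0\prime},\qquad\|\Delta_1\|\le n^{-\varepsilon+o(1)}. \tag{3}$$

If a real matrix $A$ has full column rank and at most $2s$ columns, then $ZOA$ has full column rank over $\mathbb C$ for almost every $O$. Indeed, its minors are analytic on the connected group $SO(T)$, and one of maximal size is nonzero when $O$ maps the columns into the span of coordinates $1,3,\dots,4s-1$. By Assumption 3(d), the columns of $G$ thus satisfy the conditions of Lemma 2 for large $n$, with $\kappa$ bounded.

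For frequent $S$, let $V_S$ be the complex span of the columns of $G^0$ and of $G_S=(G_k)_{k\in S}$. Let $\mathcal V^*$ be the collection of nonzero $V_S$ for which $S$ is maximal among the frequent patterns.

*Step 3: the true collection is accepted.* Let $\mathcal D_0$ and $\mathcal D_1$ be the operators $\frac12\nabla'\Delta_0\nabla$ and $\frac12\nabla'\Delta_1\nabla$ on polynomials in $z$. With $B$ held fixed, the Gaussian moment formula reads
$$\mathbb EP(BX_i)=[e^{\sigma_i^2\mathcal D_0}e^{\sigma_i^2\mathcal D_1}P](B\chi_i).$$
Step 1 applies to all monomials simultaneously, so it also applies to polynomials with data-dependent coefficients. Uniformly over products $P$ of at most $D$ linear forms of norm at most one, we obtain
$$\frac1n\sum_iP(z_i)=\sum_{S\text{ frequent}}\ \frac1n\sum_{i\text{ with pattern }S}[e^{\sigma_i^2\mathcal D_0}e^{\sigma_i^2\mathcal D_1}P](G^0a_i+G_S\beta_i)+O(\nu n^{o(1)}). \tag{4}$$
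The remainder also absorbs the units with infrequent patterns and the local loadings outside the groups. We use two properties of the term indexed by $S$.

(i) *If $2m$ of the forms vanish on $V_S$, the term is $O(\nu)$.* For $j<m$, the polynomial $\mathcal D_1^jP$ vanishes on $V_S$. The operator $\mathcal D_0$ preserves this property, because it differentiates only along $V_S$. Only powers $j\ge m$ remain, and they contribute $O(n^{-m\varepsilon+o(1)})=O(\nu)$.

(ii) *In all cases the term equals $\pi_S[L_{S,n}(\tilde P)+O(n^{-\varepsilon+o(1)})]$.* Here $\tilde P(a,\beta)=P(G^0a+G_S\beta)$, and $L_{S,n}$ is the functional of Lemma 3 for $\Sigma_n$ and the empirical distribution within $S$. This follows from (3) on dropping $\mathcal D_1$.

Every frequent $V_S$ is zero or lies in a member of $\mathcal V^*$. By (i), $\mathcal V^*$ is accepted for large $n$. Hence the cost of $\hat{\mathcal V}$ is at most that of $\mathcal V^*$, and $\hat{\mathcal V}$ has a bounded number of members.

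*Step 4: every true subspace is found.* Say that $V$ *captures* $V_S$ if $d(V_S,V)\le(\log n)^{-2}$. We claim that, for large $n$, each $V_S\in\mathcal V^*$ is captured by a member of $\hat{\mathcal V}$.

Suppose that this fails for some $S$ along a subsequence. Let $V$ range over the members of $\hat{\mathcal V}$, the spaces $V_{S'}$ for frequent $S'\ne S$, and $\{0\}$. Each satisfies $d(V_S,V)>(\log n)^{-2}$. For $V_{S'}$, this follows from the maximality of $S$ and the independence of any $s+1$ columns of $G$.

For each such $V$, choose a linear form of norm at most $(\log n)^2$ that vanishes on $V$ and has norm one on $V_S$. Let $u_n$ be the product of the $2m$th powers of these forms. Along a further subsequence, $\tilde u_n$ converges to a product $u$ of nonzero linear forms, so $u\ne0$.

Any fixed monomial $q$ in $(a,\beta)$ equals $\tilde q_n$ for a product $q_n$ of linear forms of bounded norm. For large $n$, the polynomial $u_nq_n$ is a test polynomial for $\hat{\mathcal V}$ multiplied by at most $(\log n)^C$. Use acceptance of $\hat{\mathcal V}$ in (4), with (i) for $S'\ne S$ and (ii) for $S$. Since $\pi_S\ge c\nu n^\varepsilon$, this gives
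$$|L_{S,n}(\tilde u_nq)|\le n^{-\varepsilon/2+o(1)}.$$
In the limit, $L_S(uq)=0$ for every monomial $q$. This contradicts Lemma 3 and proves the claim.

*Step 5: nothing else is found.* Let $V\in\hat{\mathcal V}$ have dimension $j$. The columns of $G$ that generate the spaces captured by $V$ lie within $o(1)$ of $V$, so there are at most $j$ of them. There are two cases.

- $V$ captures a member of $\mathcal V^*$ of dimension $j$. By maximality it then captures no other member, and the two costs agree.
- $V$ captures fewer than $2^j$ members, all of dimension below $j$. Their total cost is strictly less than $2^{j+(j-1)^2}\le2^{j^2}$.

All members of $\mathcal V^*$ are captured, and $\hat{\mathcal V}$ costs no more than $\mathcal V^*$. So the second case never occurs, and capture is a bijection between the two collections that preserves dimension.

By Lemma 2, $\hat r_G$ equals $r_0$ plus the number of local factors that appear in a frequent pattern. By Assumption 3(b), these are exactly the local factors with $\alpha_k>\tau$. □

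### 4.2 Errors of Unknown Distribution and a Diverging Number of Factors

We now drop normality and separability and let $r$ grow. In exchange, the errors must be martingale differences.

The *pattern* of unit $i$ is now the full set $\{k:i\in\mathcal A_k\}$, and $\pi_S$ is the share of units with pattern $S$. Fix $s\ge1$, and let $N=N(n)$ be a known bound with $\log N=o(\log n)$. Let $b$ be the smallest nonnegative integer with $2^b>N\binom{b+s}{s}$, and put
$$T_0=2s(s+1)b+3s=O(1+\log N).$$
Write $|P|$ for the Euclidean norm of the coefficients of a polynomial $P$.

**Assumption 4.**

*(a) There is a family $\mathcal S$ of at most $N$ nonempty patterns, each of size at most $s$ and positive share. All but $O(Nn^\tau)$ units have a pattern in $\mathcal S\cup\{\emptyset\}$.*

*(b) For each $S\in\mathcal S$ and each real polynomial $P$ of degree at most $T_0$ in $(\lambda_{ik})_{k\in S}$, the average of $P^2$ over the units with pattern $S$ is at least $e^{-CT_0}|P|^2$.*

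*(c) $F$ is random. Given all other entries, each entry has a density bounded by $C$.*

*(d) Given $F$ and all earlier errors, $(e_{1t},\dots,e_{nt})'$ has mean zero and covariance matrix $\preceq\Gamma$.*

One may always take $N=(r+1)^s$, which gives $T_0=O(\log r)$. Patterns with at most $n^\tau$ units can be removed from $\mathcal S$ without violating (a).

Part (b) then holds with probability tending to one if the loadings within each pattern are sampled independently from a density bounded below on a fixed cube. Expansion in Legendre polynomials gives the population bound, and the sample moments differ from their means by $O_p(e^{CT_0}n^{-1/4})$. Part (c) allows correlation across factors and over time. Part (d) allows conditional heteroskedasticity.

Split $T_0$ of the periods into disjoint blocks $\mathcal I,\mathcal J_1,\mathcal J_2,\mathcal J_3$ of sizes $2s$, $sb$, $sb$ and $s(2sb+1)$. A polynomial is *multilinear* if it has degree at most one in each variable. For multilinear $u$ in the periods $\mathcal J_1$, let $\hat M(u)$ be the matrix with columns
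$$\frac1n\sum_iu(X_i)\,q(X_i)\,X_{i\mathcal I}\in\mathbb R^{2s},$$
one for each multilinear monomial $q$ in the periods $\mathcal J_2\cup\mathcal J_3$.

For a subspace $V\subset\mathbb R^{2s}$, define the positive definite quadratic form
$$Q_V(u)=\|(I-\Pi_V)\hat M(u)\|_F^2+\nu^2|u|^2.$$
Let $(u_l)$ be a basis that is orthonormal for $Q_V$, and put
$$H_V=\sum_l\hat M(u_l)\hat M(u_l)',\qquad\Upsilon(V)=\psi_{\dim V}(H_V)^{1/2}.$$
These do not depend on the choice of basis. The statistic $\Upsilon(V)$ is large when polynomial weights can produce moments that fill $V$ and leave almost nothing outside it.

Choose $g=g(n)$ with $(\log g)/T_0\to\infty$. For each $j=1,\dots,s$, repeatedly select a maximizer of $\Upsilon$ among the $j$-dimensional $V$ that satisfy $\|\Pi_V-\Pi_{V'}\|\ge g^{-1/2}$ for all previously selected $V'$. Move to the next $j$ once no such $V$ has $\Upsilon(V)\ge g$. With $\hat{\mathcal V}$ the selected collection, set $\hat r_M=R_{g^{-1/2}}(\hat{\mathcal V})$.

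For a set $S$ of factors, let $W_S$ be their span over the periods $\mathcal I$, and write $\Pi_S=\Pi_{W_S}$. Let $\pi_S^+$ be the total share of the patterns in $\mathcal S$ that strictly contain $S$.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, with $T\ge T_0$. With probability tending to one:*

*(a)*
$$\#\{k:|\mathcal A_k|\ge n^\tau g^{2s+1}\}\ \le\ \hat r_M\ \le\ \#\{k:|\mathcal A_k|\ge n^\tau g^{1/2}\}.$$

*(b) For every $S\in\mathcal S$ with $\pi_S\ge g^2(\nu+\pi_S^+)$, some $V\in\hat{\mathcal V}$ satisfies*
$$\|\Pi_V-\Pi_S\|\le K\,\frac{\nu+\pi_S^+}{\pi_S},$$
*where $K=O_p(e^{CT_0})$ does not depend on $S$.*

Since $T_0=o(\log n)$, we can take $g=n^{o(1)}$. Then $\hat r_M$ is consistent for $r_1$ if, for some $\varepsilon>0$, each group has at most $Cn^\tau$ or at least $n^{\tau+\varepsilon}$ members. Here $\varepsilon$ need not be known, and no gap is required in the sizes of the overlaps.

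For fixed $N$ and a maximal pattern shared by $n^\alpha$ units with $\alpha>\tau$, part (b) gives the rate $n^{\tau-\alpha}$. By Theorem 1(b), this rate cannot be improved in general.

In the proofs, $K\ge1$ denotes a random variable that is $O_p(e^{CT_0})$. It may change from line to line, but never depends on the polynomial, vector, pattern or subspace considered. Both $N$ and $2^{T_0}$ can be absorbed in $K$, and $K=o_p(g^\eta)$ for every $\eta>0$.

For a polynomial $P$ on $\mathbb R^T$, its *restriction to $S$* is the polynomial $\lambda\mapsto P(\sum_{k\in S}\lambda_kF_k)$. We denote the coefficient norm of the restriction by $|P|_S$.

We use Gelfond's inequality (Bombieri and Gubler 2006, Lemma 1.6.11). It states that the largest absolute coefficient of a product of polynomials is within a factor $2^\delta$ of the product of their largest absolute coefficients, where $\delta$ is the sum of the partial degrees of the product. Hence $|\cdot|_S$ is multiplicative up to a factor $K$ for boundedly many polynomials of total degree at most $T_0$.

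**Lemma 4.** *Under Assumptions 1 and 4:*

*(a) Any $2s$ or fewer factors in $\bigcup\mathcal S$, restricted to $\mathcal I$, form a matrix with smallest singular value at least $1/K$.*

*(b) For each $S\in\mathcal S$ there are multilinear polynomials $h_S$ in $\mathcal J_1$ and $\bar h_S$ in $\mathcal J_2$ with coefficients bounded by one. Their restrictions to every $S'\in\mathcal S$ with $S'\not\supset S$ are zero, and $|h_S|_S,|\bar h_S|_S\ge1/K$.*

*(c) For $S\in\mathcal S$, every polynomial $P$ in $(\lambda_k)_{k\in S}$ of degree at most $2sb+1$ is the restriction to $S$ of a multilinear $q$ in $\mathcal J_3$ with $|q|\le K|P|$.*

*Proof.* Let $h$ be multilinear in $j$ entries of $F$. Suppose its coefficients depend only on the other entries, and the largest has absolute value one. We claim that
$$\mathbb E|h|^{-1/2}\le C^j. \tag{5}$$
Condition on the other entries, and write $h=h_0+\xi h_1$, where $\xi$ is one of the $j$ entries. Since $\xi$ is bounded and has a bounded conditional density, integrating it out gives at most $C\max(|h_0|,|h_1|)^{-1/2}$. One of $h_0,h_1$ contains the largest coefficient, so (5) follows by induction. By Markov's inequality, any $e^{CT_0}$ such polynomials with $j\le CT_0$ satisfy $|h|\ge1/K$ simultaneously. In (5) and this last bound, $|h|$ is the absolute value of $h$ evaluated at $F$.

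(a) Apply this to one maximal minor of each of the matrices. The entries are bounded, so a lower bound on the minor gives one on the smallest singular value.

(b) Split $\mathcal J_1$ into $s$ sub-blocks of length $b$. Fix a sub-block and a factor $k\in\bigcup\mathcal S$. The multilinear polynomials in this sub-block form a space of dimension $2^b$. A zero restriction to every $S'\in\mathcal S$ with $k\notin S'$ imposes at most $N\binom{b+s}{s}<2^b$ linear conditions, none of which involves $F_k$.

Choose a solution $h_k$, as a measurable function of the other factors, whose largest absolute coefficient is one. By (5), the value $h_k(F_k)$ is at least $1/K$ in absolute value. Hence $|h_k|_S\ge1/K$ whenever $k\in S$. Now let $h_S=\prod_{k\in S}h_k$, using a different sub-block for each $k$, and apply Gelfond's inequality. The construction of $\bar h_S$ is the same.

(c) Split $\mathcal J_3$ into $2sb+1$ sub-blocks of length $s$. Let $\delta_l$ be the minor of $F$ with columns $S$ and the first $|S|$ periods of sub-block $l$. By Cramer's rule, each $\lambda_k$ is the restriction of a linear form in that sub-block, of norm at most $C/|\delta_l|$.

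A monomial of degree $j$ is thus the restriction of a multilinear polynomial of norm at most $C^j/|\delta_1\cdots\delta_j|$. The product $\delta_1\cdots\delta_j$ is multilinear in at most $js^2$ entries of $F$, with nonzero coefficients $\pm1$. So (5) applies, and summing over monomials proves the claim. □

Let $M(u)$ be defined like $\hat M(u)$, with two changes. The sum runs only over units with a pattern $S\in\mathcal S$, and $X_i$ is replaced by $\sum_{k\in S}\lambda_{ik}F_k$. The next lemma shows that different patterns cannot cancel in $M(u)$, however unequal their shares are.

**Lemma 5.** *Under Assumptions 1, 2 and 4, for all multilinear $u$ in $\mathcal J_1$ and all $v\in\mathbb R^{2s}$,*
$$\|\hat M(u)-M(u)\|_F\le K\nu|u|, \tag{6}$$
$$K^{-1}\|v'M(u)\|\le\max_{S\in\mathcal S}\pi_S|u|_S\|\Pi_Sv\|\le K\|v'M(u)\|. \tag{7}$$

*Proof.* For a set $J$ of periods,
$$\prod_{t\in J}X_{it}-\prod_{t\in J}\chi_{it}=\sum_{t\in J}c_{it}e_{it},\qquad c_{it}=\prod_{t'\in J,\,t'<t}X_{it'}\prod_{t'\in J,\,t'>t}\chi_{it'}.$$
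The coefficient $c_{it}$ depends only on $F$ and earlier errors, and iterated expectations give $\mathbb Ec_{it}^2\le C^{|J|}$. By Assumption 4(d) and Lemma 1,
$$\mathbb E\Big(\frac1n\sum_ic_{it}e_{it}\Big)^2\le\frac1{n^2}\sum_{i,j}\Gamma_{ij}\mathbb E[c_{it}c_{jt}]\le e^{CT_0}\nu^2.$$
Summing over $t$ and over the $2^{T_0}$ sets $J$ bounds all sampling errors by $K\nu$. Removing the exceptional units and the loadings outside the groups changes each moment by at most $K\nu$. Units with the empty pattern then contribute zero. This proves (6).

For (7), put $\ell(x)=v'x_{\mathcal I}$ and $y_S=\pi_S|u\ell|_S$. By Lemma 4(a) and Gelfond's inequality, $y_S$ is within a factor $K$ of $\pi_S|u|_S\|\Pi_Sv\|$. The first inequality follows from the boundedness of factors and loadings.

For the second, fix $S$ with $y_S>0$. By Lemma 4(c), choose $q_0$ in $\mathcal J_3$ with the same restriction to $S$ as $u\ell\bar h_S$. Then $q=\bar h_Sq_0$ is multilinear, and $|q|\le K|u\ell|_S$. Combine the entries of $v'M(u)$ with the coefficients of $q$. The result is the noise-free average of $u\ell q$, and its absolute value is at most $|q|\,\|v'M(u)\|$. Its terms are as follows.

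- Pattern $S$ contributes $\pi_S$ times the average of $(u\ell\bar h_S)^2$. By Assumption 4(b) and Gelfond's inequality, this is at least $\pi_S|u\ell|_S^2/K$.
- A pattern that does not contain $S$ contributes zero.
- A pattern $S'\supsetneq S$ contributes at most $Ky_{S'}|q|$ in absolute value.

Dividing by $|u\ell|_S$ gives
$$y_S\le K\Big(\|v'M(u)\|+\sum_{S'\supsetneq S}y_{S'}\Big).$$
Downward induction on $|S|$, which takes at most $s$ steps, yields $y_S\le K\|v'M(u)\|$. □

*Proof of Theorem 3.* All statements below hold on one event whose probability tends to one.

*Step 1: true subspaces score highly.* Take $S\in\mathcal S$, $V=W_S$ and $u=h_S$. Apply (6) and (7) to vectors orthogonal to $W_S$. Only strict supersets of $S$ contribute to the maximum in (7), so
$$Q_V(u)^{1/2}\le K(\nu+\pi_S^+).$$
For unit $v\in W_S$, the same inequalities give $\|v'\hat M(u)\|\ge\pi_S/K-K\nu$. Since $H_V\succeq\hat M(u)\hat M(u)'/Q_V(u)$,
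$$\Upsilon(W_S)\ge\frac{\pi_S}{K(\nu+\pi_S^+)}-K. \tag{8}$$

*Step 2: high scores come only from true factors.* Suppose that $\dim V=j\le s$ and $L=\Upsilon(V)\ge g$. Each basis element $u_l$ has $|u_l|\le1/\nu$. By (6), $\|\hat M(u_l)-M(u_l)\|_F\le K$, and hence $\|(I-\Pi_V)M(u_l)\|_F\le K$. By (7),
$$\pi_S|u_l|_S\,d(W_S,V)\le K\qquad\text{for all }S\in\mathcal S\text{ and all }l. \tag{9}$$

Let $E$ be the span of $j$ leading eigenvectors of $H_V$. The basis has at most $K$ elements, so for each unit $v\in E$ some $u_l$ has $\|v'\hat M(u_l)\|\ge L/K$. By (6) and (7), there is then a pattern $S$ with
$$\pi_S|u_l|_S\|\Pi_Sv\|\ge L/K.$$
Let $U$ be the union of all patterns obtained in this way. Each has $\pi_S\ge\nu L/K$, because $|u_l|_S\le K/\nu$. By (9), each also has $d(W_S,V)\le K/L$.

No unit vector of $E$ is orthogonal to $W_U$, so $|U|\ge j$. Every factor in $U$, restricted to $\mathcal I$, lies within $K/L$ of $V$. The presence of $j+1$ such factors would contradict Lemma 4(a). Therefore $|U|=j$, and Lemma 4(a) gives
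$$\|\Pi_V-\Pi_U\|\le K/\Upsilon(V). \tag{10}$$

*Step 3: selection.* Attach to each selected $V$ its set $U$. Two selected subspaces cannot have the same set, since by (10) they would be closer than $g^{-1/2}$. So at most $K$ subspaces are selected. By Lemma 2, $\hat r_M$ is the size of the union of their sets. Every factor in this union has
$$|\mathcal A_k|\ge n^\tau g/K\ge n^\tau g^{1/2},$$
which is the upper bound in (a).

Now suppose that $\Upsilon(W_S)\ge g$. By Lemma 4(a), $\|\Pi_U-\Pi_S\|\ge1/K$ for each attached set $U\ne S$. So $W_S$ remains eligible until a subspace $V$ with set $S$ is selected. Such a $V$ is therefore selected, and it has $\Upsilon(V)\ge\Upsilon(W_S)$. Together with (8) and (10), this proves (b).

*Step 4: every large factor is counted.* Let $|\mathcal A_k|\ge n^\tau g^{2s+1}$. By Assumption 4(a), some pattern in $\mathcal S$ containing $k$ has share at least $\nu g^{2s+1}/(2N)$. Among the patterns in $\mathcal S$ that contain $k$, choose $S$ to maximize $\pi_Sg^{2|S|}$. Then
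$$\pi_S\ge\frac{\nu g^3}{2N},\qquad\pi_S^+\le\frac{N\pi_S}{g^2}.$$
By (8), $\Upsilon(W_S)\ge g^2/K-K\ge g$. By Step 3, $S$ is the set of a selected subspace, so $k$ is counted. □

### 4.3 How Many Periods Are Needed?

The number of periods in Theorem 2 does not grow with the number of factors. Without a restriction on the error distribution, it must grow at least logarithmically.

Fix $F$ with $|F_{tk}|\le C$, and consider the following economies, indexed by a probability vector $p$. Each unit independently joins one group $k$, with probability $p_k$, and draws its loading $\lambda$ uniformly from $[1,2]$. Given these draws, the $X_{it}$ are independent, take the values $\pm2C$, and have mean $\lambda F_{tk}$.

Given the loadings, the errors are bounded, centered, and independent across units and periods. Thus Assumptions 2 and 4(d) hold with $\tau=1/2$. Each unit is exposed to one factor, and every factor with $p_k>0$ is strong.

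**Theorem 4.** *If $r>2^T$, then for every $F$ there is a factor $k$ with the following property. Every economy in which all factors except $k$ are present generates the same distribution of the data, for every $n$, as some economy in which all $r$ factors are present.*

*Proof.* Let $\mu_l$ be the law of $X_i$ in group $l$. These are $r>2^T$ vectors in $\mathbb R^{2^T}$, so $\sum_l\gamma_l\mu_l=0$ for some $\gamma\ne0$. Each $\mu_l$ has total mass one, so $\sum_l\gamma_l=0$, and $\gamma_k>0$ for some $k$.

Let $p_k=0$ and $p_l>0$ for $l\ne k$. For all small $\delta>0$, the vector $p+\delta\gamma$ is a strictly positive probability vector, and it gives the same mixture $\sum_lp_l\mu_l$. □

Thus $T\ge\log_2r$ is necessary for identification over these economies. For fixed $s$, the order $\log r$ in Theorem 3 is optimal.

## 5 Concluding Remarks

Under our assumptions, a local factor can be counted in a short panel as soon as it dominates the errors in a diversified aggregate by a power of $n$. Below that level it cannot be counted in general. Under weak cross-sectional dependence, the dividing line is the $\sqrt n$ threshold that Freyaldenhoven (2021) proposed on economic grounds.

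The number of periods needed depends mainly on how many factors affect one unit. The total number of factors does not enter under separable Gaussian errors, and it enters logarithmically under martingale difference errors.

The results are asymptotic, and we have not studied the estimators in finite samples. Both use high-order moments and a search over subspaces, so they may need very large cross sections. We do not claim that the constant in $4s$, or the dependence of $T_0$ on $s$, is optimal.
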